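# How Rarely Can Gossip SGD Average Globally When the Loss Vanishes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip-PGA interrupts gossip SGD with a global average every $H$ iterations, and Gossip-AGA lengthens this period as the training loss falls. If the loss tends to zero, the periods become unbounded, which the existing guarantee excludes. This paper studies that regime for logistic regression on heterogeneous separable data with margin $\mu$, using a step size $\gamma\le1$ that need not shrink with the network or the period. We show that the transient stage of Gossip-PGA is $\Theta(\mu^{-2}\tau\ln\ln(\gamma\tau))$ when communication is the bottleneck, where $\tau$ is a Kemeny constant of the gossip matrix truncated at time $H$. The upper bound holds for every doubly stochastic matrix, and the lower bound for every symmetric, lazy, vertex-transitive one. On a ring of $n$ nodes, Gossip-PGA beats both Gossip SGD and Local SGD by a factor $\sqrt n$. For Local GD, the number of rounds sufficient for loss $\epsilon$ drops from $\tilde O(\epsilon^{-1/2})$ to $O(\ln\ln(1/\epsilon))$. Finally, Gossip-AGA has a critical exponent. Periods inversely proportional to the loss maintain the parallel rate with an optimal $\Theta(n\mu^{-2}\ln T)$ global averages. Smaller exponents use polynomially many averages, and larger ones can lose the rate.

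## 1 Introduction

In distributed training, $n$ nodes minimize $f=\frac1n\sum_if_i$, where only node $i$ can sample gradients of $f_i$. Gossip SGD averages models between neighbors after each step. Local SGD averages them globally every $H$ steps. Gossip-PGA, due to Chen et al. (2021), does both. Its quality is measured by its *transient stage*, the number of iterations it needs to catch up with parallel SGD.

Chen et al. also propose Gossip-AGA. After a global average at time $T_\ell$, its next period has the form

$$H^{(\ell)}=\Big\lceil\big(\kappa/f(\bar x^{(T_\ell)})\big)^p\Big\rceil, \tag{1}$$

where $\kappa>0$ absorbs the initial loss and period. They derive $p=1/4$, but implement $p=1$ with a sampled loss. Their guarantee assumes bounded periods.

The exponent matters only if the loss falls by a large factor, and that is when the assumption breaks down. This suggests a question. *When training drives the loss to zero, how rarely can the nodes average globally and still keep pace with parallel SGD, and does rule (1) find that schedule?*

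We answer it for logistic regression, the convex model in their experiments, on separable data:

$$f_i(x)=\frac1M\sum_{m=1}^M\phi(\langle z_{i,m},x\rangle),\qquad\phi(s)=\ln(1+e^{-s}).\tag{2}$$

Here $z_{i,m}$ is a feature vector times its label, and $N=nM$ is the total number of samples.

**Challenges.** Problem (2) has no minimizer. Moreover, with a constant step, the nodes can drift a distance of order $\ln H$ apart within one period. Their gradients then differ from the gradients at the average model by factors polynomial in $H$. The drift cannot be treated as a small perturbation of parallel SGD.

### 1.1 Main Results

The worst-case loss of parallel SGD is eventually of order

$$\epsilon_T:=\frac1{\gamma\mu^2T}.$$

For a gossip matrix $W$ and a period $H\in\{1,2,\dots,\infty\}$, define

$$\chi_r=\max_{i,j}\big|n(W^r)_{ij}-1\big|,\qquad\tau=\sum_{r=1}^{H-1}\chi_r.\tag{3}$$

**Transient stage.** Gossip-PGA attains loss $O(\epsilon_T)$ once

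$$T\gtrsim\frac{\tau\ln\ln(16+\gamma\tau)}{\mu^2}+\frac{N\ln^2N}{\gamma\mu^2}.$$

The second term does not involve communication. The first is sharp, including its double logarithm.

| Method | $\tau$ | Transient stage for $H=n$ |
|---|---|---|
| Gossip SGD | $\Theta(n^2)$ | $\Theta(\mu^{-2}n^2\ln\ln n)$ |
| Local SGD | $(n-1)(H-1)$ | $\Theta(\mu^{-2}n^2\ln\ln n)$ |
| Gossip-PGA | $\Theta(n\min\{\sqrt H,n\})$ | $\Theta(\mu^{-2}n^{3/2}\ln\ln n)$ |

*Table 1. The lazy ring, with $H\ge2$ and fixed $M,\gamma$.*

**Number of global averages.** Matching the parallel rate at one prescribed time $T$ costs exponentially fewer averages than matching it throughout training. Gossip-PGA is optimal for the first task, and Gossip-AGA with $p=1$ for the second.

| Schedule | Global averages | Loss $O(\epsilon_t)$ |
|---|---|---|
| Best constant period | $\Theta(n\mu^{-2}\ln\ln T)$, optimal | at $t=T$ |
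| Rule (1), $p<1$ | $\Omega(T^{1-p})$ | |
| Rule (1), $p=1$, tuned $\kappa$ | $\Theta(n\mu^{-2}\ln T)$, optimal | at all large $t$ |
| Rule (1), $p>1$ | | fails at arbitrarily large $t$ |

*Table 2. Worst case over networks and data, with full local gradients, as $T\to\infty$.*

### 1.2 Contributions

- We prove matching upper and lower bounds on the transient stage of Gossip-PGA. They include Gossip SGD and Local SGD as special cases.
- We reduce the known number of transient rounds of Local GD from linear in $H$ to doubly logarithmic.
- We identify the critical exponent of Gossip-AGA, and prove optimality against all averaging schedules.

## 2 Related Work

Gradient methods on separable data were analyzed by Soudry et al. (2018), Ji and Telgarsky (2018) and Nacson et al. (2019). Taheri and Thrampoulidis (2023) prove an $O(\ln^2T/T)$ loss bound for decentralized GD, with a step size restricted by the mixing matrix.

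The closest works are Crawshaw et al. (2025a,b) on Local GD. The later one allows every step size and proves a last-iterate $O(\epsilon_T)$ bound after a number of rounds of order at least $nH/\mu^3$. After tuning, it gives loss $\tilde O(n/(\mu^5R^2))$ in $R$ rounds, and it leaves open whether local steps help. For parallel GD with a very large constant step, recent bounds in general dimension are polylogarithmic in $1/\epsilon$ (Gong and Li, 2026; see also Wen et al., 2026). Loss-adaptive step sizes can remove the dependence on $\epsilon$ (Zhang et al., 2025). Our lower bounds concern constant steps only.

Dependence on the whole gossip spectrum appears in Vogels et al. (2023) and Takezawa et al. (2026). Loss-based periods go back to Wang and Joshi (2019), and Kamp et al. (2019) bound communication by cumulative loss in online learning. Zhu et al. (2024) relate long local phases to parallel projections, which gives useful intuition for our halving argument.

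We borrow the comparator shifted along a separator from Ji and Telgarsky (2018), and the perceptron argument of Novikoff (1962) as used by Wu et al. (2024). We reapply them at successively better stopping times, in the spirit of restart analyses (Roulet and d'Aspremont, 2017). The algorithm itself is never restarted.

## 3 Gossip-PGA on Separable Data

All $n\ge2$ nodes start at $0$. At iteration $k$, node $i$ draws a uniformly random set of $B$ of its $M$ samples, independently of the past. Let $f_{i,k}$ be the mean loss on that batch. The update is

$$x_i^{(k+1)}=\sum_j(W_k)_{ij}\big(x_j^{(k)}-\gamma\nabla f_{j,k}(x_j^{(k)})\big).$$

Here $W_k=J:=\frac1n\mathbf1\mathbf1^T$ if $k+1$ is an *averaging time*, and $W_k=W$ otherwise. In Gossip-PGA the averaging times are the multiples of $H$. We write

$$\bar x^{(k)}=\frac1n\sum_ix_i^{(k)},\qquad I_T=\{k:T/2<k\le T\},\qquad\hat x^{(T)}=\frac1{|I_T|}\sum_{k\in I_T}\bar x^{(k)}.$$

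The letter $C$ denotes a sufficiently large absolute constant. Constants are not optimized.

### 3.1 Assumptions and analysis highlights

The first two assumptions hold throughout.

**Assumption 1 (Separability).** All $\|z_{i,m}\|\le1$, and some unit vector $u$ satisfies $\langle z_{i,m},u\rangle\ge\mu>0$ for all $i,m$.

**Assumption 2 (Weights and step size).** $W$ is nonnegative and doubly stochastic, and $0<\gamma\le1$.

The third is used only for lower bounds.

**Assumption 3 (Regular network).** $W$ is symmetric and positive semidefinite, and each power of $W$ has constant diagonal.

**Remark 1.** Assumption 3 covers $W=I$ and lazy rings, tori and hypercubes. Under it, $W^r-J$ is positive semidefinite, so an entry of largest magnitude lies on its diagonal. With eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$,

$$\chi_r=\sum_{l\ge2}\lambda_l^r,\qquad\tau=\sum_{l\ge2}\sum_{r=1}^{H-1}\lambda_l^r.$$

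For $H=\infty$, $\tau+n-1$ is the Kemeny constant. For general $W$, we have $\chi_r\le n\beta^r$ with $\beta=\|W-J\|_2$. Hence $\tau\le n\beta C_\beta$, where $C_\beta=\sum_{r=0}^{H-1}\beta^r$ is the quantity used by Chen et al.

**Analysis highlights.** Suppose the loss exceeds its target by a factor $e^\Delta$.

- Every update has a positive component along $u$. This limits the total length of the updates in the next window, averaged over nodes, to $O(\Delta/\mu^2)$.
- Each unit of that length creates at most $\tau$ units of cumulative consensus error.
- A window of length $O(\tau/\mu^2)$ therefore contains a time at which $\Delta$ has halved. The initial $\Delta$ is logarithmic, so doubly logarithmically many windows suffice.

### 3.2 Convergence analysis: upper bound

**Theorem 1.** Let $\Lambda\ge60$ and

$$T\ge\frac C{\mu^2}\Big[\tau\big(\ln\ln(16+\gamma\tau)+\Lambda\big)+\frac N\gamma(\ln N+\Lambda)^2\Big].\tag{4}$$

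(a) With probability at least $1-4e^{-\Lambda}$, Gossip-PGA satisfies $f(\hat x^{(T)})\le200\Lambda^2\epsilon_T$.

(b) If also $B=M$ and $T\ge C\tau/\mu^3$, then every node's last iterate satisfies $f(x_i^{(T)})\le C\epsilon_T$.

(See Appendix B.)

### 3.3 Convergence analysis: lower bound

**Theorem 2.** Let Assumption 3 hold, $\mu\le1/12$, and $h:=\ln(\gamma\tau/n)\in[16,\infty)$. There are a data set in $\mathbb R^3$ and a time $T\ge\tau\ln h/(600\mu^2)$ at which Gossip-PGA, with any batch size, satisfies

$$f(\hat x^{(T)})\ge f(\bar x^{(T)})\ge\frac{e^{\sqrt h}}{240}\,\epsilon_T.$$

(See Appendix C.)

Fix $Q\ge10^6$. Define the transient stage as the least time after which each $\hat x^{(T)}$ has loss at most $Q\epsilon_T$ with probability at least $0.99$, for every data set satisfying Assumption 1. The benchmark $\epsilon_T$ cannot be improved, even for parallel SGD, by (13) below.

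**Corollary 1.** Fix $c>0$. Let Assumption 3 hold and $\mu\le1/12$. If $\gamma\tau\ge N^{1+c}$ and $\gamma\tau$ is large enough in terms of $c$ and $Q$, the transient stage is

$$\Theta\big(\mu^{-2}\tau\ln\ln(\gamma\tau)\big).$$

*Proof.* The first term dominates (4) with $\Lambda=60$. In Theorem 2, $h\ge\frac c{1+c}\ln(\gamma\tau)$, so $e^{\sqrt h}>240Q$ and $\ln h\ge\frac12\ln\ln(\gamma\tau)$. ∎

### 3.4 Comparison with Gossip SGD and Local SGD

The general bound of Chen et al. depends on the period through quantities of order $\min\{H,1/(1-\beta)\}$. For $\beta\ge1/2$, it thus has the order of the better of the Gossip SGD and Local SGD bounds. On separable data the combination can do polynomially better.

The lazy ring has eigenvalues $\cos^2(\pi l/n)$. For $H\ge2$ and $n\ge4$,

$$\tau\asymp\sum_{1\le l\le n/2}\min\{H,n^2/l^2\}\asymp n\min\{\sqrt H,n\}.$$

Corollary 1 now gives all three rows of Table 1.

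For Local GD, take $W=I$, $B=M$, $\gamma=1$ and $H=\lceil1/\epsilon\rceil$, where $\epsilon\le1/(16N^2)$. Since $\tau\le nH$, Theorem 1(a) gives loss $\epsilon$ after

$$O\big(n\mu^{-2}\ln\ln(1/\epsilon)\big)$$

rounds. Another $O(n\mu^{-3})$ rounds suffice for the last iterate. The guarantee of Crawshaw et al. (2025b) requires order $\epsilon^{-1/2}$ rounds.

## 4 Gossip-AGA on Separable Data

Gossip-AGA uses the averaging times $T_0=0$ and $T_{\ell+1}=T_\ell+H^{(\ell)}$, with $H^{(\ell)}$ given by (1).

**Intuition.** The squared drift during a period is at most proportional to its length times its initial loss. The exponent $p=1$ holds this product constant.

**Convergence.** With this exponent, the network disappears from the guarantee.

**Theorem 3.** Let $p=1$, $\kappa>0$, $\rho=\sqrt{2\gamma\kappa N/B}$ and $\Lambda\ge\max\{60,8\rho\}$. Suppose $T\ge CN(\ln N+\Lambda)^2/(\gamma\mu^2)$. For every $W$, with probability at least $1-4e^{-\Lambda}$,

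$$f(\hat x^{(T)})\le68e^\rho\Lambda^2\epsilon_T,\qquad\#\{\ell:T_\ell\in I_T\}\le1+\frac{34e^\rho\Lambda^2}{\gamma\kappa\mu^2}.$$

(See Appendix B.)

**Optimality.** The next result applies to every averaging schedule, adaptive or not.

**Theorem 4.** Let Assumption 3 hold, $\mu\le1/12$, $Q\ge1$, $T\ge n/\gamma$ and $\chi:=\chi_T\ge1$. There is a data set on which any schedule with $R$ global averages in the first $T$ iterations satisfies the following.

(a) If $f(\bar x^{(T)})\le Q\epsilon_T$, then

$$R+1\ge\frac\chi{8\mu^2}\ln\frac{1+\ln(2\chi\gamma T/n)}{1+\ln(2Q\chi/\mu^2)}.$$

(b) Let $t_0\ge n/(\gamma\mu^2)$ be an integer with $T\ge(9Q)^4t_0$. If $f(\bar x^{(t)})\le Q\epsilon_t$ for all $t_0\le t\le T$, then

$$R+1\ge\frac{\chi\ln(T/t_0)}{16\mu^2\ln(32Q)}.$$

Both statements also hold with $\hat x$ in place of $\bar x$. (See Appendix C.)

For $W=I$ we have $\chi=n-1$. The connected network $W=(1-\frac1{2T})I+\frac1{2T}J$ has $\chi\ge(n-1)/2$.

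Fix $n,M,\mu,\gamma$ and let $T\to\infty$. Theorem 1 matches (a) with $H\asymp\mu^2T/(n\ln\ln T)$. Theorem 3, summed over dyadic intervals, matches (b) with $B=M$ and $\kappa=1/(2\gamma n)$. This choice needs no knowledge of $\mu$, $W$ or $T$. The next result completes Table 2.

**Corollary 2.** Let $W=I$ and $\mu\le1/12$. There is a data set on which, for every $\kappa>0$, rule (1) makes $\Omega(T^{1-p})$ global averages if $0<p<1$, and has $\limsup_Tf(\bar x^{(T)})/\epsilon_T=\infty$ if $p>1$. The same holds for $\hat x^{(T)}$. (See Appendix C.)

## 5 Conclusion

On separable logistic regression, gossip and global averaging combine through the single quantity $\tau$. The exponent that Chen et al. implemented is the critical one for rule (1), and it achieves the optimal order of global averages. Our analysis uses linear models and the exact loss in (1). Extending it to sampled losses and to neural networks remains open.

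## Appendix A. Preliminary

**The loss.** Let $g=-\phi'=1/(1+e^s)$. We have $0<g\le\min\{1,\phi\}$, $\phi(s)\le e^{-s}$ and $|g'|\le\min\{g,1/4\}$. Thus $\ln\phi$ and $\ln g$ are 1-Lipschitz. We will use

$$f_i(x)\le e^{\|x-y\|}f_i(y),\qquad e^{-s}\le2\phi(s)\quad(s\ge0).\tag{5}$$

**Notation.**

- $\delta_k=\max_i\|x_i^{(k)}-\bar x^{(k)}\|$ is the consensus error.
- $F_k=\frac1n\sum_if_i(x_i^{(k)})$ is the mean local loss.
- $\tilde F_k=\frac1n\sum_if_{i,k}(x_i^{(k)})$ and $\tilde f_k=\frac1n\sum_if_{i,k}$ are batch losses.
- $a_{i,k}$ is $\gamma$ times the batch mean of $g(\langle z_{i,m},x_i^{(k)}\rangle)$, and $a_k=\frac1n\sum_ia_{i,k}$.
- $E(x)=\frac1N\sum_{i,m}e^{-\langle z_{i,m},x\rangle}\ge f(x)$.

The local update of node $i$ has norm at most $a_{i,k}$. Mixing preserves the mean, so

$$\langle u,\bar x^{(k+1)}-\bar x^{(k)}\rangle\ge\mu a_k.\tag{6}$$

**Concentration.** Let $Y_k\in[0,1]$ be determined by the batches up to iteration $k$, with mean $y_k$ given the earlier batches. By convexity, the conditional means of $e^{Y_k}$ and $e^{-Y_k}$ are at most $e^{2y_k}$ and $e^{-y_k/2}$. Markov's inequality shows that, over a fixed number of steps from a stopping time, each of

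$$\sum Y_k\le2\sum y_k+\Delta,\qquad\sum y_k\le2\sum Y_k+2\Delta\tag{7}$$

fails with conditional probability at most $e^{-\Delta}$.

## Appendix B. Convergence analysis: upper bounds

### B.1 Proof outline

Call time $s$ **$(\Delta,K)$-good** if $\delta_s\le\Delta$ and $E(\bar x^{(s)})\le e^\Delta\epsilon_K$. Four lemmas lead from one good time to a better one. All but Lemma 2 hold for any averaging schedule.

**Lemma 1 (Descent).** For any $v$, the quantity $V_k=\frac1n\sum_i\|x_i^{(k)}-v\|^2$ satisfies

$$V_{k+1}\le V_k-\gamma\tilde F_k+2\gamma\tilde f_k(v).$$

**Lemma 2 (Consensus).** For Gossip-PGA and $t>s$,

$$\sum_{k=s+1}^t\delta_k\le\tau\Big(\delta_s+\sum_{k=s}^{t-1}a_k\Big),\qquad\delta_t\le\delta_s+\tau\max_{s\le k<t}a_k.$$

**Lemma 3 (Window).** Let $\Delta\ge1$ and $\epsilon_K\le1/N$. If the stopping time $s$ is $(\Delta,K)$-good, then with conditional probability at least $1-2e^{-\Delta}$,

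$$\sum_{k=s}^{s+K}a_k\le\frac{5\Delta}{\mu^2},\qquad\sum_{k=s}^{s+K}F_k\le\frac{34\Delta^2}{\gamma\mu^2}.$$

**Lemma 4 (Halving).** Let $\Delta\ge60$ and $K\ge136N\Delta^2/(\gamma\mu^2)$. Suppose that over $K$ consecutive times, the mean of $F_k$ is at most $34\Delta^2\epsilon_K$ and the mean of $\delta_k$ is at most $\Delta/8$. Then one of these times is $(\Delta/2,K)$-good.

### B.2 Proofs of Lemmas 1–4

**Lemma 1.** Since $g\le\min\{1,\phi\}$, we have $\|\nabla f_{i,k}\|^2\le f_{i,k}$. Convexity gives

$$\|x-\gamma\nabla f_{i,k}(x)-v\|^2\le\|x-v\|^2+2\gamma\big(f_{i,k}(v)-f_{i,k}(x)\big)+\gamma^2f_{i,k}(x).$$

Use $\gamma\le1$ and average over nodes. By Jensen's inequality, doubly stochastic mixing does not increase the mean squared distance to $v$. ∎

**Lemma 2.** Let $P_{j,k}=W_{k-1}\cdots W_j$, and let the rows of $U_j$ be the local updates at iteration $j$. With the models stacked as rows,

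$$\mathbf x^{(k)}-\bar{\mathbf x}^{(k)}=(P_{s,k}-J)(\mathbf x^{(s)}-\bar{\mathbf x}^{(s)})+\sum_{j=s}^{k-1}(P_{j,k}-J)U_j.$$

The matrix $P_{j,k}$ is $W^{k-j}$ or $J$, and it is $J$ whenever $k-j\ge H$. Put $\chi'_r=\chi_r$ for $r<H$ and $\chi'_r=0$ otherwise. Every entry of $P_{j,k}-J$ has magnitude at most $\chi'_{k-j}/n$.

The rows of the first term are also convex combinations of the vectors $x_i^{(s)}-\bar x^{(s)}$. Hence

$$\delta_k\le\min\{1,\chi'_{k-s}\}\,\delta_s+\sum_{j=s}^{k-1}\chi'_{k-j}a_j.$$

Both claims follow from $\sum_{r\ge1}\chi'_r=\tau$. ∎

**Lemma 3.** Take $v=\bar x^{(s)}+(\Delta/\mu)u$. Then

$$f(v)\le E(v)\le\epsilon_K\le1/N,\qquad V_s\le2\Delta^2/\mu^2.$$

All margins at $v$ are nonnegative, so each sample has loss at most $\ln2$ there. The first inequality of (7) gives

$$\sum_{k=s}^{s+K}\gamma\tilde f_k(v)\le2(K+1)\gamma\epsilon_K+\Delta\le5\Delta^2/\mu^2.$$

On this event, Lemma 1 yields

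$$V_k+\gamma\sum_{j=s}^{k-1}\tilde F_j\le12\Delta^2/\mu^2\qquad(s\le k\le s+K+1).\tag{8}$$

By (6),

$$\mu\sum_{k=s}^{s+K}a_k\le\|\bar x^{(s+K+1)}-v\|+\Delta/\mu\le(\sqrt{12}+1)\Delta/\mu.$$

This proves the first claim.

Since $\phi$ is 1-Lipschitz, (8) implies $\gamma\tilde F_k\le\ln2+\sqrt{V_k}\le5\Delta/\mu$ for every possible choice of batches at iteration $k$. Apply the second inequality of (7) to

$$Y_k=\min\{1,\gamma\mu\tilde F_k/(5\Delta)\}.$$

On the event above, the truncation changes neither $Y_k$ nor its conditional mean. Therefore

$$\gamma\sum F_k\le2\gamma\sum\tilde F_k+10\Delta^2/\mu\le34\Delta^2/\mu^2.\qquad∎$$

**Lemma 4.** Each of the two sequences exceeds twice its mean bound at fewer than half of the times. So some $k$ has $F_k\le68\Delta^2\epsilon_K\le1/(2N)$ and $\delta_k\le\Delta/4$.

Every sample then has loss below $\ln2$, and hence positive margin, at its own node. By (5),

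$$E(\bar x^{(k)})\le2e^{\delta_k}F_k\le136\Delta^2e^{\Delta/4}\epsilon_K\le e^{\Delta/2}\epsilon_K.$$

The last step uses $\Delta\ge60$. ∎

### B.3 Proof of Theorem 1(a)

Let $S=\gamma\mu^2T$. The functions $S/\ln\ln S$ and $S/\ln^2S$ increase for $S\ge16$. Thus, for any prescribed constant $C'$, condition (4) with $C$ large enough implies

$$S\ge C'\big[\gamma\tau(\ln\ln S+\Lambda)+N(\ln^2S+\Lambda^2)\big].\tag{9}$$

Set

$$\Delta_j=(3/2)^j\Lambda,\qquad K_j=\Big\lceil\max\Big\{\frac T{8^j},\frac{48\tau}{\mu^2},\frac{136N\Delta_j^2}{\gamma\mu^2}\Big\}\Big\rceil.$$

Then $K_0=T$ and $K_{j-1}\le8K_j$. Let $j_*$ be the least $j\ge0$ with $\Delta_j\ge\ln S$. We have $j_*\le3\ln\ln S$ and $\sum_{j=1}^{j_*}\Delta_j^2\le5\ln^2S$. By (9),

$$\sum_{j=1}^{j_*}K_j\le\frac T7+3\ln\ln S\Big(1+\frac{48\tau}{\mu^2}\Big)+\frac{680N\ln^2S}{\gamma\mu^2}\le\frac T2.$$

Let $s_j$ be the first $(\Delta_j,K_j)$-good time. It is a stopping time. Since $E(0)=1$ and $K_{j_*}\le T$, we have $s_{j_*}=0$.

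Suppose $j\ge1$ and $s_j<\infty$. On the event of Lemma 3, Lemma 2 bounds the sum of $\delta_k$ over the next $K_j$ times by

$$6\tau\Delta_j/\mu^2\le K_j\Delta_j/8.$$

Lemma 4 supplies a $(\Delta_j/2,K_j)$-good time among them. That time is also $(\Delta_{j-1},K_{j-1})$-good, because $\Delta_j/2+\ln8\le\Delta_{j-1}$. Hence $s_{j-1}\le s_j+K_j$. Descending from $j_*$ gives $s_0\le T/2$.

Apply Lemmas 3 and 2 once more at $s_0$. The window contains $I_T$, so

$$\sum_{k\in I_T}F_k\le\frac{34\Lambda^2}{\gamma\mu^2},\qquad\sum_{k\in I_T}\delta_k\le\frac{6\tau\Lambda}{\mu^2}.\tag{10}$$

The total failure probability is at most $\sum_{j\ge0}2e^{-\Delta_j}\le4e^{-\Lambda}$.

Let $\hat x_i$ and $\bar\delta$ be the means of $x_i^{(k)}$ and $\delta_k$ over $I_T$. Then $\|\hat x_i-\hat x^{(T)}\|\le\bar\delta$. By (5), convexity and $|I_T|\ge T/2$,

$$f(\hat x^{(T)})\le e^{\bar\delta}\,\frac1n\sum_if_i(\hat x_i)\le68e^{\bar\delta}\Lambda^2\epsilon_T.\tag{11}$$

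Finally, (9) and (10) give $\bar\delta\le1$. ∎

### B.4 Proof of Theorem 1(b)

The algorithm is now deterministic, so (10) holds with $\Lambda=60$. Put $c=136\cdot60^2$ and $\omega=\tau\gamma\epsilon_T\le\mu/C$. For large $C$ we have $22c\omega\le1$.

By (10), some $s\in I_T$ has $F_s\le c\epsilon_T$ and $\delta_s\le c\omega$. Hence $f(\bar x^{(s)})\le ec\epsilon_T$. We show by induction that, for $s\le k\le T$,

$$f(\bar x^{(k)})\le e^2c\epsilon_T,\qquad\delta_k\le22c\omega.$$

Assume this up to $k<T$. For $s\le j\le k$ we have $a_j\le\gamma F_j\le e^3c\gamma\epsilon_T$. Lemma 2 gives $\delta_{k+1}\le(1+e^3)c\omega\le22c\omega$.

Next let $G_j=\frac1n\sum_i\nabla f_i(x_i^{(j)})$. Since $\ln g$ is 1-Lipschitz,

$$\|G_j-\nabla f(\bar x^{(j)})\|\le(e^{\delta_j}-1)f(\bar x^{(j)})\le2\delta_jf(\bar x^{(j)}).$$

The function $f$ is $\frac14$-smooth and $\bar x^{(j+1)}=\bar x^{(j)}-\gamma G_j$. Therefore

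$$f(\bar x^{(j+1)})\le f(\bar x^{(j)})+\frac\gamma2\|G_j-\nabla f(\bar x^{(j)})\|^2\le f(\bar x^{(j)})\big(1+2\gamma\delta_j^2f(\bar x^{(j)})\big).$$

The product of these factors is at most $\exp(2e^2c(22c\omega)^2/\mu^2)\le e$ for large $C$. This completes the induction, and (5) transfers the bound to each node. ∎

### B.5 Proof of Theorem 3

A period starts with all nodes at a common point $v$, and its length satisfies

$$(H^{(\ell)}-1)f(v)\le\kappa\le H^{(\ell)}f(v).$$

Every batch satisfies $\tilde f_k(v)\le(M/B)f(v)$. For $T_\ell\le k<T_{\ell+1}$, Lemma 1 therefore gives

$$\sum_i\|x_i^{(k)}-v\|^2\le2\gamma\kappa N/B=\rho^2.$$

Replacing $v$ by $\bar x^{(k)}$ can only reduce this sum. Thus $\delta_k\le\rho\le\Lambda/8$ at all times.

Repeat Section B.3 with the terms containing $\tau$ deleted, using this bound in place of Lemma 2. We obtain the first inequality of (10), and (11) with $\bar\delta\le\rho$.

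By (5), $F_k\ge e^{-\rho}f(v)$ throughout the period. Each period contained in $I_T$ thus contributes at least $e^{-\rho}\kappa$ to the first sum in (10). This gives the stated count. ∎

## Appendix C. Convergence analysis: lower bounds

### C.1 The data set

Choose two nodes, to be specified, and label them 1 and 2. They hold $M$ copies of $z_+$ and $z_-$ respectively, where

$$z_\pm=\big(\sqrt2\mu,\ \pm\sqrt{1-2\mu^2},\ 0\big).$$

All other nodes hold copies of $(0,0,1)$. Assumption 1 holds with $u=(1,0,1)/\sqrt2$, and the choice of batches is irrelevant.

Put $\theta=-\langle z_+,z_-\rangle=1-4\mu^2$ and $\mathcal L(P)=P_{11}-\theta P_{12}$. Every $P_{j,k}$ is symmetric with constant diagonal. By induction, the local margins $\langle z_+,x_1^{(k)}\rangle$ and $\langle z_-,x_2^{(k)}\rangle$ have a common value

$$m_k=\sum_{j<k}\mathcal L(P_{j,k})\alpha_j,\qquad\alpha_j:=\gamma g(m_j)\in(0,1].$$

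Their margin at the average model is $\bar m_k=\frac{4\mu^2}n\sum_{j<k}\alpha_j$.

Let $\Pi_\lambda$ be the spectral projections of $W$ on $\mathbf1^\perp$. Each is a polynomial in $W$, minus $J$ if $\lambda=1$. It is therefore positive semidefinite with constant diagonal. Hence $c_\lambda:=\mathcal L(\Pi_\lambda)\ge0$, and $\sum_\lambda c_\lambda=\mathcal L(I-J)\le1$.

Write $j\sim k$ if $j$ and $k$ lie in the same period $[T_\ell,T_{\ell+1})$. Then

$$m_k=\bar m_k+\sum_{j<k,\ j\sim k}\ \sum_\lambda c_\lambda\lambda^{k-j}\alpha_j\ \ge\ \bar m_k.\tag{12}$$

We use the following *growth bound* twice. If $y_0=0$ and $0\le y_{k+1}-y_k\le\min\{1,be^{-y_k}\}$, then $e^{y_k}\le1+2bk$. It follows from $e^t\le1+2t$ on $[0,1]$.

By (12), the growth bound applies to $\bar m_k$ with $b=4\gamma\mu^2/n$. All margins at $\bar x^{(k)}$ are nonnegative and nondecreasing in $k$. So, for every schedule,

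$$f(\hat x^{(k)})\ge f(\bar x^{(k)})\ge\frac{e^{-\bar m_k}}n\ge\frac1{n+8\gamma\mu^2k}.\tag{13}$$

### C.2 Proof of Theorem 2

The matrix $Z=\sum_{r=1}^{H-1}(W^r-J)$ has zero row sums and diagonal $\tau/n$. Choose the two nodes so that $Z_{12}\le0$. With $\tau_\lambda=\sum_{r=1}^{H-1}\lambda^r$,

$$\sum_\lambda c_\lambda\tau_\lambda=\mathcal L(Z)\ge\tau/n.$$

Let $K=\lfloor\tau/(72\mu^2)\rfloor$, so that $K\ge\tau/(144\mu^2)\ge\tau$. Fix a window $I=\{t,\dots,t+K-1\}$ and put $A=\sum_{k\in I}\alpha_k$.

**Step 1: a quadratic form.** For $\lambda\in[0,1]$, the $L\times L$ matrix $\Sigma=(\lambda^{|j-k|})$ is an autoregressive covariance, hence positive semidefinite. Summing geometric series shows that

$$w=\frac{(1-\lambda)\mathbf1+\lambda(e_1+e_L)}{1+\lambda}$$

satisfies $\Sigma w=\mathbf1$. Also $\mathbf1^Tw\le1+L(1-\lambda)$. Cauchy–Schwarz gives, for every $y\in\mathbb R^L$,

$$(\mathbf1^Ty)^2\le\big(1+L(1-\lambda)\big)\,y^T\Sigma y.$$

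The window meets at most $2+K/H$ periods. Apply this inequality in each, and then Cauchy–Schwarz across periods:

$$\sum_{j,k\in I,\ j\sim k}\lambda^{|j-k|}\alpha_j\alpha_k\ge\frac{A^2}{2+K/H+K(1-\lambda)}\ge\frac{\tau_\lambda A^2}{4K}.\tag{14}$$

The last step uses $\tau_\lambda\le\min\{K,H,1/(1-\lambda)\}$.

**Step 2: one window at most halves the margin deficit.** Multiply (12) by $\alpha_k$ and sum over $I$, dropping the nonnegative terms with $j<t$. The diagonal terms in (14) sum to at most $A$. Hence

$$\sum_{k\in I}\alpha_km_k\ge\Big(\bar m_t-\frac12\Big)A+\frac{\tau A^2}{8nK}.$$

On the other hand,

$$\alpha_k(m_k-h)\le\gamma e^{-m_k}(m_k-h)_+\le\gamma e^{-h}=n/\tau.$$

Put $D_t=h+\frac12-\bar m_t$ and $X=\tau A/(nK)$. The two estimates give $X^2/8\le D_tX+1$. If $D_t\ge1$, then $X\le9D_t$, and so

$$D_t-D_{t+K}=\frac{4\mu^2KX}\tau\le\frac{D_t}2.$$

**Step 3: iteration.** Let $r=\lfloor\frac12\log_2h\rfloor\ge\frac14\ln h$ and $T=rK\ge\tau\ln h/(600\mu^2)$. Starting from $D_0\ge h$, Step 2 gives $D_T\ge2^{-r}h\ge\sqrt h$. By (13) and $\tau\le144\mu^2T$,

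$$f(\bar x^{(T)})\ge\frac{e^{\sqrt h-1/2}}{\gamma\tau}\ge\frac{e^{\sqrt h}}{240}\,\epsilon_T.\qquad∎$$

### C.3 Proof of Theorem 4

Choose the two nodes so that $(W^T-J)_{12}\le0$, where $W^T$ denotes the $T$-th power. For $r\le T$,

$$\sum_\lambda c_\lambda\lambda^r\ge\sum_\lambda c_\lambda\lambda^T\ge\chi/n.$$

Put $\sigma=\chi/\mu^2\ge144$. Consider a stretch $[t,t']\subseteq[0,T]$ with no averaging time in its interior, and let $y_k=\frac\chi n\sum_{j=t}^{k-1}\alpha_j$. By (12), $m_k\ge\bar m_t+y_k$ for $t\le k<t'$. The growth bound gives

$$\bar m_{t'}-\bar m_t=\frac4\sigma y_{t'}\le\frac4\sigma\ln\Big(1+\frac{2\chi\gamma}n(t'-t)e^{-\bar m_t}\Big).\tag{15}$$

The averaging times divide any subinterval of $[0,T]$ into at most $R+1$ such stretches.

**Part (a).** Let $D_t=1+\ln(2\chi\gamma T/n)-\bar m_t$. If $D_t\ge1$, the logarithm in (15) is at most $D_t$. Hence

$$D_{t'}\ge(1-4/\sigma)D_t\ge e^{-8/\sigma}D_t.$$

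By (13), the hypothesis forces $D_T\le D_*:=1+\ln(2Q\sigma)$. The claim is trivial if $D_0\le D_*$. Otherwise, stop at the first stretch whose endpoint has $D\le D_*$. This gives $D_0e^{-8(R+1)/\sigma}\le D_*$, which is the claim.

**Part (b).** Now (13) gives $e^{-\bar m_t}\le nQ\epsilon_t$ on $[t_0,T]$. For a stretch in this interval, put $\xi=\ln(t'/t)$. The argument of the logarithm in (15) is at most

$$1+2Q\sigma(e^\xi-1)\le e^\xi(1+2Q\sigma\xi)\le32Q\,e^{\xi+\sigma\xi/16}.$$

So $\bar m_{t'}-\bar m_t\le\xi/2+(4/\sigma)\ln(32Q)$. Summing over stretches,

$$\bar m_T-\bar m_{t_0}\le\frac12\ln\frac T{t_0}+\frac{4(R+1)}\sigma\ln(32Q).$$

By (13), $e^{\bar m_{t_0}}\le9\gamma\mu^2t_0/n$ and $e^{\bar m_T}\ge\gamma\mu^2T/(nQ)$. The left side is therefore at least

$$\ln(T/t_0)-\ln(9Q)\ge\tfrac34\ln(T/t_0).$$

Rearranging proves (b). The statements for $\hat x$ follow from the first inequality of (13). ∎

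### C.4 Proof of Corollary 2

For $W=I$ any two nodes can be chosen, so the same data set serves for every $T$.

If $p<1$, (13) shows that every period starting before $T$ has length at most $1+(\kappa(n+8\gamma\mu^2T))^p$. There are thus $\Omega(T^{1-p})$ averages.

Let $p>1$, and suppose $f(\bar x^{(t)})\le Q\epsilon_t$ for some $Q\ge1$ and all large $t$. Rule (1) gives

$$T_{\ell+1}\ge(\kappa\gamma\mu^2T_\ell/Q)^p\ge T_\ell^{(1+p)/2}$$

for all large $\ell$. Only $O(\ln\ln T)$ averages then occur by time $T$, which contradicts Theorem 4(b). The claim for $\hat x^{(T)}$ follows from (13). ∎
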